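\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{A Short Analysis of Tensor Topic Modeling Via HOSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
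\maketitle

\begin{abstract}
Tensor topic models describe a corpus indexed by two attributes through a nonnegative Tucker decomposition of its expected word frequencies. Liu and Donnat estimated the three factor matrices and the core of this decomposition by a higher-order singular value decomposition (HOSVD), and bounded the entry-wise $\ell_1$ error of all four. Their proof compares empirical eigenvectors with population eigenvectors, and this comparison requires a substantial amount of perturbation theory. In this paper, we give a short proof of their theorem, for the same estimator and under the same assumptions, in which population eigenvectors never appear. The eigenvector equation alone places the empirical point cloud near a data-dependent simplex, and this is all that the estimator needs. The only probabilistic tool is a scalar Bernstein inequality, and the only perturbation theorem is Weyl's inequality. The argument also yields row-wise bounds, with faster rates for the two membership matrices and for the core.
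\end{abstract}

\section{Introduction}

Suppose that each of $N_1$ reviewers writes a report on each of $N_2$ papers, using a vocabulary of $R$ words. Report $(i,j)$ consists of words $w_{ij}(1),\dots,w_{ij}(M_{ij})$ drawn from a distribution $\D_{ij\star}$ on $[R]$, all draws being independent. We observe the tensor $\Y$ of word frequencies, so that
\begin{equation}\label{eq:model}
M_{ij}\Y_{ij\star}\sim\text{Multinomial}(M_{ij},\D_{ij\star}),\qquad \Y=\D+\Z,\qquad \E\Z=0 .
\end{equation}
The tensor topic model of Liu and Donnat \cite{LD} gives $\D$ a Tucker structure:
\begin{equation}\label{eq:tucker}
\D=\G\cdot(A^{(1)},A^{(2)},A^{(3)}),\quad\text{that is,}\quad
\D_{ijr}=\sum_{k_1,k_2,k_3}\G_{k_1k_2k_3}A^{(1)}_{ik_1}A^{(2)}_{jk_2}A^{(3)}_{rk_3}.
\end{equation}
The rows of $A^{(1)}\in\R^{N_1\times K_1}$ and $A^{(2)}\in\R^{N_2\times K_2}$ are probability vectors, which describe memberships in reviewer types and paper categories. The columns of $A^{(3)}\in\R^{R\times K_3}$ (the topics) and the fibers $\G_{k_1k_2\star}$ of the core are probability vectors as well. The ranks $K_1,K_2,K_3$ are fixed. Recovery of the four components rests on the following notion.

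\begin{definition}[Anchors]
Row $i$ of a factor matrix $A$ is an \emph{anchor} for column $k$ if $A_{ik}$ is its only nonzero entry.
\end{definition}

The main theorem of \cite{LD} (Theorem 2.4 there) bounds the errors of a spectral estimator of $A^{(1)},A^{(2)},A^{(3)}$ and $\G$ when anchors exist. Its proof, the only one we know of, shows that the empirical eigenvectors are close, row by row, to a rotation of their population counterparts. It uses the matrix Bernstein inequality, separate bounds on the linear and quadratic noise terms, a $\sin\Theta$ theorem, the row-wise perturbation lemma of \cite{KW}, and an eigengap obtained by compactness. Three rotations are then carried through the rest of the procedure.

\subsection{Our contributions}

We prove the same theorem (Theorem~\ref{thm:main}) without these ingredients. Three observations replace them.
\begin{itemize}
\item \emph{Any well-conditioned simplex will do.} Let $B$ be a rescaled factor matrix, and let $\hat\Xi$ and $\Lambda$ hold the leading eigenvectors and eigenvalues of $B\Sigma B^\top+E$. Then
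\[
\hat\Xi=B\,(\Sigma B^\top\hat\Xi\Lambda^{-1})+E\hat\Xi\Lambda^{-1}.
\]
Each row of the last term is controlled by the same row of $E$. The matrix in parentheses depends on the data, but it need not be compared with any deterministic matrix: the estimator finds it by vertex hunting and divides it out.
\item \emph{The Gram matrices count pairs of words.} Up to a small diagonal term, their entries are conditional expectations, given $\Y$, of averages of independent bounded variables. One scalar inequality therefore handles all the noise.
\item \emph{The debiased word Gram matrix is nonnegative.} This gives a direct lower bound on the entries of its leading eigenvector, with no estimate of the gap between its first two eigenvalues.
\end{itemize}
The origins of these devices are discussed in Section~\ref{sec:lit}. The appendix contains the complete proof. It includes the stability of vertex hunting, which \cite{LD} takes from the literature.

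\subsection{Notations}

Let $[k]=\{1,\dots,k\}$, and set
\[
n=N_1N_2,\quad M=\min_{i,j}M_{ij},\quad N_R=\max\{N_1,N_2,R\}\ge2,\quad L=\log N_R,\quad \delta=\sqrt{\frac{L}{nM}} .
\]
We write $f_r=\sum_kA^{(3)}_{rk}$ and $f_{\min}=\min_rf_r$, and note that $\sum_rf_r=K_3$. The rows, columns and singular values of a matrix $X$ are $X_{i\star}$, $X_{\star k}$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. For vectors, matrices and tensors alike, $\|\cdot\|_1$ and $\|\cdot\|$ are the entry-wise $\ell_1$ and $\ell_2$ norms. The mode-$a$ matricization $\M_a(\X)$ has its rows indexed by the $a$-th index of $\X$ and its columns by the other two. We abbreviate $\X\cdot(P^{(1)},P^{(2)},P^{(3)})$ to $\X\cdot(P^{(a)})_a$.

The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the ranks and on the constants $c_0,c$ of Section~\ref{sec:theory}. The symbol $O(x)$ stands for an array with $\|\cdot\|\lesssim x$. A matrix $X$ is \emph{well conditioned} if $\|Xv\|\asymp\|v\|$ for all $v$. This property is preserved by products, Kronecker products and sufficiently small perturbations. If $X$ is also square, then $(X+O(x))^{-1}=X^{-1}+O(x)$ for small $x$.

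\section{Tensor Topic Modeling}

We first recall the estimator of \cite{LD}. With $Y^{(a)}=\M_a(\Y)$, it is computed from the Gram matrices
\begin{equation}\label{eq:Q}
\hat Q^{(a)}=Y^{(a)}Y^{(a)\top}\quad(a=1,2),\qquad
\hat Q^{(3)}=Y^{(3)}Y^{(3)\top}-\sum_{i,j}\frac{\diag(\Y_{ij\star})}{M_{ij}} .
\end{equation}
When all lengths equal $M$, this is Equation (11) of \cite{LD}. Otherwise, each document is corrected by its own length.

\subsection{Estimating the factor matrices}

For a vector $x$ with positive part $x_+\neq0$, let $\clip(x)=x_+/\|x_+\|_1$. Fix a mode $a$, and drop it from the notation.
\begin{enumerate}
\item (SVD) Let the columns of $\hat\Xi$ be $K$ leading orthonormal eigenvectors of $\hat Q$, in decreasing order of eigenvalue. If $a=3$, choose the sign of $\hat\Xi_{\star1}$ so that its entries are positive.
\item (Point cloud) If $a\in\{1,2\}$, let $S=\hat\Xi$. If $a=3$, let $S_{r\star}=\hat\Xi_{r\star}/\hat\Xi_{r1}$. This is the SCORE normalization \cite{Jin}, with its first column of ones retained.
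\item (Vertex hunting) Select $K$ rows of $S$ by successive projection \cite{Araujo}: at each step, take a row farthest from the linear span of those already taken. The selected rows form $\hat V\in\R^{K\times K}$.
\item (Weights) Let $\hat\Omega_{i\star}=\clip(S_{i\star}\hat V^{-1})$.
\item (Output) If $a\in\{1,2\}$, let $\hat A=\hat\Omega$ and $\check V=\hat V$. If $a=3$, let
\[
\hat A^*=\diag(\hat\Xi_{\star1})\hat\Omega,\qquad \hat q_k=\|\hat A^*_{\star k}\|_1,\qquad
\hat A=\hat A^*\diag(\hat q)^{-1},\qquad \check V=\diag(\hat q)\hat V .
\]
\end{enumerate}

\subsection{Estimating the core tensor}

The HOSVD core $\Y\cdot(\hat\Xi^{(a)\top})_a$ is multiplied by the matrices $\check V^{(a)}$ and then clipped:
\begin{equation}\label{eq:Ghat}
\tilde\G=\Y\cdot\big(\check V^{(a)}\hat\Xi^{(a)\top}\big)_a,\qquad \hat\G_{k_1k_2\star}=\clip(\tilde\G_{k_1k_2\star}).
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}

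The loss $\Loss$ is the entry-wise $\ell_1$ distance after relabeling. One permutation of $[K_a]$ is chosen for each mode, and it is applied both to the columns of $\hat A^{(a)}$ and to the $a$-th index of $\hat\G$. The assumptions are those of \cite{LD}, with the fixed ranks absorbed into a constant $c_0>0$.

\begin{assumption}\label{as:sv}
$\sigma_{K_a}(A^{(a)})\ge c_0\sqrt{N_a}$ for $a\in\{1,2\}$, $\sigma_{K_3}(A^{(3)})\ge c_0$, and $\sigma_{K_a}(\M_a(\G))\ge c_0$ for $a\in[3]$.
\end{assumption}

\begin{assumption}\label{as:anchor}
Every column of $A^{(1)}$, $A^{(2)}$ and $A^{(3)}$ has an anchor.
\end{assumption}

\begin{assumption}\label{as:overlap}
Every entry of $A^{(3)\top}A^{(3)}$ is at least $c_0$.
\end{assumption}

Assumption~\ref{as:sv} keeps the simplices from degenerating, and Assumption~\ref{as:anchor} puts a data point near each vertex. Assumption~\ref{as:overlap} serves only to control the denominators in Step 2.

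\begin{theorem}\label{thm:main}
For every $c>0$ there are constants $C,C^*$, depending only on $c$, $c_0$ and the ranks, with the following property. Let Assumptions \ref{as:sv}--\ref{as:overlap} hold, and let
\[
M\ge C\log N_R,\qquad f_{\min}\ge c\sqrt{\frac{\log N_R}{N_1N_2M}} .
\]
Then, with probability at least $1-8N_R^{-2}$, the procedure is well defined and
\begin{align}
\Loss(\hat A^{(a)},A^{(a)})&\le C^*N_a\sqrt{\frac{\log N_R}{M}}\qquad(a=1,2),\label{eq:main12}\\
\Loss(\hat A^{(3)},A^{(3)})&\le C^*\Big(\frac{\log N_R}{N_1N_2M}\Big)^{1/4},\label{eq:main3}\\
\Loss(\hat\G,\G)&\le C^*\max\Big\{\sqrt{\frac{\log N_R}{M}},\Big(\frac{\log N_R}{N_1N_2M}\Big)^{1/4}\Big\}.\label{eq:mainG}
\end{align}
\end{theorem}

The proof, given in the appendix, yields more than is stated. Define
\begin{equation}\label{eq:eta}
\eta_1=\sqrt{\frac{L}{N_2M}}+\frac1{M\sqrt{N_1}},\qquad
\eta_2=\sqrt{\frac{L}{N_1M}}+\frac1{M\sqrt{N_2}},\qquad
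\eta_3=\frac{\delta}{\sqrt{f_{\min}}}.
\end{equation}
On the same event and after relabeling, we obtain for every mode $a$ and every row $i$
\begin{equation}\label{eq:sharp}
\|\hat A^{(a)}_{i\star}-A^{(a)}_{i\star}\|_1\lesssim\eta_a\|A^{(a)}_{i\star}\|_1,\qquad
\|\hat\G-\G\|_1\lesssim\eta_1+\eta_2+\eta_3 .
\end{equation}
The gain over \eqref{eq:main12} reflects the fact that a reviewer is observed through at least $N_2M$ words, and not only $M$.

\begin{remark}[Variants of the procedure]
Successive projection enters only through Lemma~\ref{lem:sp}. The conclusion of that lemma holds by definition for the efficient vertex hunting algorithms of \cite[Appendix F]{LD}, so the theorem covers them too. They may be run without the first coordinate when $a=3$, since this coordinate equals $1$ both for the data and for the vertices used in our proof. The proof also remains valid if the clipping in Step 4 is omitted.
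\end{remark}

\section{Related Literature}\label{sec:lit}

\paragraph{Topic Modeling.}
The estimator of $A^{(3)}$ descends from Topic-SCORE \cite{KW}, in the form studied by Tran, Liu and Donnat \cite{TLD}. The estimators of $A^{(1)}$ and $A^{(2)}$ follow Klopp et al.\ \cite{Klopp}. These analyses, like the sharper one for short documents in \cite{KW2}, pass through row-wise bounds on the distance to population eigenvectors. Our passage from a point cloud to a factor matrix (Lemma~\ref{lem:A}) follows their outline, with a different simplex. The debiased Gram matrix is read as a word co-occurrence count by Arora et al.\ \cite{Arora}, and the use of Perron's theorem to justify eigenvector ratios goes back to \cite{Jin}. The stability of successive projection is due to Gillis and Vavasis \cite{GV} (see also \cite{Arora}). Lemma~\ref{lem:sp} is their strong convexity argument, without explicit constants.

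\paragraph{Factor Models and $U$-statistics.}
Comparing principal components with the true factors times a data-dependent invertible matrix, read off from the eigenvector equation, is a standard step in econometrics \cite{BN,Bai}. Our main point is that vertex hunting, the SCORE normalization and the recovery of the core can all be analyzed directly in terms of that matrix. The reduction of a $U$-statistic to disjoint pairs through Jensen's inequality is Hoeffding's \cite{Hoeffding}. It is applied in \cite{LD} to pieces of the quadratic noise term, whereas we apply it to the Gram matrices themselves.

\paragraph{Tensor Decompositions.}
Agterberg and Zhang \cite{AZ} obtain row-wise bounds for a mixed-membership Tucker model with independent subgaussian noise, by a leave-one-out analysis of higher-order orthogonal iteration. Their estimator and their noise model both differ from those considered here.

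\section{Conclusion}

The guarantees of \cite{LD} for the HOSVD estimator follow from one scalar concentration inequality and one eigenvector identity, used in the same way in all three modes. As in \cite{LD}, the ranks are fixed and the components are well conditioned. We have not considered the thresholded and iterated variants that are treated separately there, and we do not claim that the rates in \eqref{eq:sharp} are optimal.

\appendix
\section*{Appendix: Proofs}

We work under the hypotheses of Theorem~\ref{thm:main}, with $C\ge3$. They give
\begin{equation}\label{eq:small}
\eta_1,\eta_2\le2\sqrt{L/M},\qquad \eta_3\le\sqrt{\delta/c},\qquad \delta\le\sqrt{L/M}\le C^{-1/2}.
\end{equation}
No hidden constant depends on $C$. By taking $C$ large, we may therefore assume that each $\eta_a$ is smaller than any constant we need. Whenever a mode $a$ is fixed, we drop it from the notation.

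\section{Properties of the data}

Let $(\alpha_1,\alpha_2,\alpha_3)=(\sqrt{N_1},\sqrt{N_2},1)$ and $B^{(a)}=A^{(a)}/\alpha_a$, so that
\begin{equation}\label{eq:scaled}
n^{-1/2}\D=\G\cdot(B^{(a)})_a .
\end{equation}
Let $b$ be the vector of row sums of $B$. Thus $b_i=N_a^{-1/2}$ in modes 1 and 2, and $b_r=f_r$ in mode 3. In every mode, $\|B\|\le\|b\|\lesssim1$. Since also $\|\G\|\lesssim1$, Assumption~\ref{as:sv} says that the matrices $B^{(a)}$ and $\M_a(\G)^\top$ are well conditioned. Matricizing \eqref{eq:scaled}, with $a'<a''$ the other two modes, gives
\begin{equation}\label{eq:W}
n^{-1/2}\M_a(\D)=BW,\qquad W^\top=(B^{(a')}\otimes B^{(a'')})\,\M_a(\G)^\top ,
\end{equation}
where $W^\top$ is entry-wise nonnegative and well conditioned. Finally, $\D_{ijr}\le f_r$, because $\D_{ij\star}$ is a convex combination of the columns of $A^{(3)}$.

\section{Concentration of the noise}

\begin{lemma}[Bernstein inequality after conditioning]\label{lem:bern}
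Let $T$ be the average of $m$ independent random variables with values in $[0,1]$, and let $\mu\ge\max\{\E T,L/m\}$. With probability at least $1-2N_R^{-5}$,
\[
\big|\E[T\mid\Y]-\E T\big|\le6\sqrt{\mu L/m}.
\]
\end{lemma}

\begin{proof}
For $|s|\le1$ and $x\in[0,1]$, we have $e^{sx}\le1+(s+s^2)x$. Jensen's inequality and independence then give
\[
\E e^{sm(\E[T\mid\Y]-\E T)}\le\E e^{sm(T-\E T)}\le e^{s^2m\mu}.
\]
Take $s=\pm\sqrt{L/(m\mu)}$, for which the right side is $e^L$, and apply Markov's inequality at level $e^{6L}$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-8N_R^{-2}$, we have $n^{-1}\Z\cdot(A^{(a)\top})_a=O(\delta)$ and, in every mode,
\begin{equation}\label{eq:gram}
n^{-1}\hat Q=B\Sigma B^\top+E,\qquad\|E_{i\star}\|\lesssim\eta\, b_i\quad\text{for all }i,
\end{equation}
where $\Sigma$ is symmetric and entry-wise nonnegative, with all eigenvalues $\asymp1$.
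\end{lemma}

\begin{proof}
Let $\theta_{ij}=1-1/M_{ij}\in[\frac12,1]$. Take $\Sigma=WW^\top$ in modes 1 and 2, and $\Sigma=W\diag(\theta)W^\top$ in mode 3. These matrices have the stated properties by \eqref{eq:W}.

Given $\Y$, the documents are independent, and the words of each are in uniformly random order. Hence, for $t\ne t'$,
\begin{equation}\label{eq:pair}
\theta_{ij}\,\P\big(w_{ij}(t)=r,\ w_{ij}(t')=s\mid\Y\big)=\Y_{ijr}\Y_{ijs}-\one\{r=s\}\,\Y_{ijr}/M_{ij}.
\end{equation}
We apply Lemma~\ref{lem:bern} to three families of averages. In each average, distinct terms involve disjoint sets of word positions, and so are independent. Note that $\lfloor M/2\rfloor\ge M/3\ge L$.

\smallskip\noindent\textbf{Mode 3.} Fix $r,s\in[R]$. Let $T$ be the average of
\[
\theta_{ij}\one\{w_{ij}(2t-1)=r,\ w_{ij}(2t)=s\}\qquad\text{over all }i,j\text{ and }t\le M/2 .
\]
By \eqref{eq:pair}, $\E[T\mid\Y]=\hat Q_{rs}/n$. Moreover, $\E T=n^{-1}\sum_{i,j}\theta_{ij}\D_{ijr}\D_{ijs}=(B\Sigma B^\top)_{rs}$ is at most $f_rf_s$, and $L/m\le3\delta^2\lesssim f_rf_s$. We may thus take $\mu\asymp f_rf_s$, which gives $|E_{rs}|\lesssim\delta\sqrt{f_rf_s}$. Summing the squares over $s$ yields $\|E_{r\star}\|\lesssim\delta\sqrt{f_r}\le\eta_3f_r$.

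\smallskip\noindent\textbf{Modes 1 and 2.} By symmetry, it suffices to treat mode 1. Fix $i,i'\in[N_1]$. Let $T$ be the average of
\[
\one\{w_{ij}(2t-1)=w_{i'j}(2t)\}\qquad\text{over all }j\text{ and }t\le M/2 .
\]
Then $\E T=N_2^{-1}\sum_{j,r}\D_{ijr}\D_{i'jr}=N_1(B\Sigma B^\top)_{ii'}$. If $i\neq i'$, then $\E[T\mid\Y]=N_1\hat Q_{ii'}/n$. If $i=i'$, the same holds up to an error of at most $1/M$, by summing \eqref{eq:pair} over $r=s$. Taking $\mu=1$, we get
\[
N_1|E_{ii'}|\lesssim\sqrt{L/(N_2M)}+\one\{i=i'\}/M,\qquad\text{and so}\qquad\|E_{i\star}\|\lesssim\eta_1N_1^{-1/2}.
\]

\smallskip\noindent\textbf{Core.} Fix $k_1,k_2,k_3$. Let $T$ be the average of $A^{(1)}_{ik_1}A^{(2)}_{jk_2}A^{(3)}_{w_{ij}(t),k_3}$ over all $i,j$ and $t\le M$. Then $\E[T\mid\Y]-\E T$ is entry $(k_1,k_2,k_3)$ of $n^{-1}\Z\cdot(A^{(a)\top})_a$. Taking $\mu=1$ shows that it is $O(\delta)$.

\smallskip
A union bound over these $R^2+N_1^2+N_2^2+K_1K_2K_3\le4N_R^3$ averages completes the proof.
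\end{proof}

The rest of the argument is deterministic, and takes place on the event of Lemma~\ref{lem:noise}.

\section{Analysis of the SVD Procedure}

Fix a mode, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$ hold the $K$ largest eigenvalues of $\hat Q/n$.

\begin{lemma}\label{lem:svd}
We have $\lambda_1,\dots,\lambda_K\asymp1$. The matrix $V=\Sigma B^\top\hat\Xi\Lambda^{-1}$ is well conditioned, and
\begin{equation}\label{eq:rows}
\hat\Xi_{i\star}=B_{i\star}V+O(\eta\,b_i)\quad\text{for all }i,\qquad\text{hence}\qquad\hat\Xi=BV+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $B\Sigma B^\top$ has $K$ nonzero eigenvalues, all $\asymp1$, while $\|E\|\lesssim\eta\|b\|\lesssim\eta$. By Weyl's inequality, adding $E$ moves each ordered eigenvalue by at most $\|E\|$. So $\lambda_1,\dots,\lambda_K\asymp1$, and the other eigenvalues of $\hat Q/n$ are $O(\eta)$. Multiplying \eqref{eq:gram} on the right by $\hat\Xi\Lambda^{-1}$ gives $\hat\Xi=BV+E\hat\Xi\Lambda^{-1}$, which proves \eqref{eq:rows}. Since $\hat\Xi$ has orthonormal columns, it follows that $\|Vx\|\asymp\|BVx\|\asymp\|x\|$ for all $x$.
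\end{proof}

\begin{lemma}[Mode 3]\label{lem:perron}
In mode 3, the sign of $\hat\Xi_{\star1}$ can be chosen so that $\hat\Xi_{r1}\asymp f_r$ for all $r$ and $V_{k1}\asymp1$ for all $k$.
\end{lemma}

\begin{proof}
Let $\xi$ be any unit eigenvector of $\hat Q/n$ for $\lambda_1$, and let $u$ be its entry-wise absolute value. By \eqref{eq:pair}, $\hat Q$ is entry-wise nonnegative. Thus $u^\top\hat Qu\ge\xi^\top\hat Q\xi$, so $u$ is also an eigenvector for $\lambda_1$. As in the previous proof,
\[
u_r=(Bq)_r+O(\eta f_r),\qquad\text{where }q=\lambda_1^{-1}\Sigma B^\top u\text{ is entry-wise nonnegative.}
\]
Since $\|u\|=1$, we have $\|q\|_1\asymp\|Bq\|\asymp1$. Assumption~\ref{as:overlap} now gives, for every $k$,
\[
q_k\ge\lambda_1^{-1}\Sigma_{kk}(B^\top u)_k\gtrsim(B^\top u)_k=(B^\top Bq)_k+O(\eta)\ge c_0\|q\|_1+O(\eta)\gtrsim1 .
\]
Hence $q_k\asymp1$ and $u_r\asymp f_r$. In particular, no eigenvector for $\lambda_1$ has a zero entry, so the eigenspace is one-dimensional. Therefore $\hat\Xi_{\star1}=\pm u$, and with the plus sign $V_{\star1}=q$.
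\end{proof}

\section{Analysis of the Vertex Hunting Algorithm}

\begin{lemma}[Stability of successive projection, after \cite{GV}]\label{lem:sp}
Let $V^*\in\R^{K\times K}$ be well conditioned. Let the rows of $\Omega$ be probability vectors, among them all the rows of $I_K$. If $\eta$ is small enough, successive projection applied to points $\Omega_{i\star}V^*+O(\eta)$ returns $V^*+O(\eta)$, up to the order of the rows.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_K$ be the rows of $V^*$. Suppose that $t<K$ points have been selected and that, after relabeling, they are $v_k+O(\eta)$ for $k\le t$. Let $z_k$ be the projection of $v_k$ onto their orthogonal complement, and let $\tau=\max_k\|z_k\|$. Then $z_k=O(\eta)$ for $k\le t$. The selected points together with $v_{t+1},\dots,v_K$ still form a well-conditioned matrix, so $\|\sum_{k>t}x_kz_k\|\gtrsim\|x\|$ for all $x\in\R^{K-t}$. Consequently $\tau\asymp1$, and $\|z_k-z_l\|\gtrsim1$ whenever $k>t$ and $l\ne k$.

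Let $\omega$ be the row of $\Omega$ belonging to the next selected point. Every $v_k$ is within $O(\eta)$ of a candidate, so $\|\sum_k\omega_kz_k\|\ge\tau-O(\eta)$. Hence
\[
\sum_k\omega_k\big(\tau^2-\|z_k\|^2\big)+\sum_{k<l}\omega_k\omega_l\|z_k-z_l\|^2=\tau^2-\Big\|\sum_k\omega_kz_k\Big\|^2\lesssim\eta ,
\]
and all terms on the left are nonnegative. Choose $k$ with $\omega_k\ge1/K$. The first sum forces $k>t$, and the second then forces $\omega_l\lesssim\eta$ for all $l\neq k$. The new point is therefore $v_k+O(\eta)$ with $k>t$. The induction has only $K$ steps, so the constants stay bounded.
\end{proof}

\section{Factor matrix estimation error}

We first record that clipping at most doubles an error. If $p$ is a probability vector and $\|x-p\|_1<1$, then $\|x_+-p\|_1\le\|x-p\|_1<1$. Thus $x_+\ne0$, and
\begin{equation}\label{eq:clip}
\|\clip(x)-p\|_1\le\big|1-\|x_+\|_1\big|+\|x_+-p\|_1\le2\|x-p\|_1 .
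\end{equation}

\begin{lemma}\label{lem:A}
In every mode, the rows of $\hat V$ can be ordered so that
\[
\|\hat A_{i\star}-A_{i\star}\|_1\lesssim\eta\|A_{i\star}\|_1\quad\text{for all }i,\qquad\text{and}\qquad\alpha\check V=V+O(\eta).
\]
\end{lemma}

\begin{proof}
Let $q=(1,\dots,1)^\top$ in modes 1 and 2, and $q=V_{\star1}$ in mode 3, so that $q_k\asymp1$ in all cases. Define
\[
V^*=\diag(q)^{-1}V,\qquad\Omega_{ik}=A_{ik}q_k/(Aq)_i .
\]
The matrix $V^*$ is well conditioned. The rows of $\Omega$ are probability vectors, and by Assumption~\ref{as:anchor} they include the rows of $I_K$. Furthermore,
\begin{equation}\label{eq:cloud}
\alpha S_{i\star}=\Omega_{i\star}V^*+O(\eta).
\end{equation}
In modes 1 and 2, where $\Omega=A$, this is \eqref{eq:rows} multiplied by $\alpha$. In mode 3, it is \eqref{eq:rows} divided by its first coordinate $\hat\Xi_{i1}=(Aq)_i(1+O(\eta))$, since $(Aq)_i\asymp f_i$.

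Successive projection selects the same indices from $S$ as from $\alpha S$. By Lemma~\ref{lem:sp}, we have $\alpha\hat V=V^*+O(\eta)$ for a suitable order of the rows. Hence $\hat V$ is invertible, and \eqref{eq:cloud} gives $S_{i\star}\hat V^{-1}=\Omega_{i\star}+O(\eta)$. By \eqref{eq:clip}, $\hat\Omega_{i\star}=\Omega_{i\star}+O(\eta)$. This proves the lemma in modes 1 and 2.

In mode 3, it follows that
\[
\hat A^*_{rk}=\hat\Xi_{r1}\hat\Omega_{rk}=A_{rk}q_k+O(\eta f_r).
\]
Summing over $r$ gives $\hat q_k=q_k+O(\eta)$. Therefore $\hat A_{rk}=A_{rk}+O(\eta f_r)$ and $\check V=\diag(q)V^*+O(\eta)=V+O(\eta)$.
\end{proof}

\section{Core Tensor Recovery}

Reordering the rows of $\hat V^{(a)}$ permutes the columns of $\hat A^{(a)}$ and the $a$-th index of $\hat\G$ in the same way. We keep the orders given by Lemma~\ref{lem:A}.

\begin{lemma}\label{lem:G}
$\|\hat\G-\G\|_1\lesssim\bar\eta$, where $\bar\eta=\eta_1+\eta_2+\eta_3$.
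\end{lemma}

\begin{proof}
In each mode, \eqref{eq:rows} gives $I_K=\hat\Xi^\top\hat\Xi=V^\top B^\top BV+O(\eta)$, and so $VV^\top=(B^\top B)^{-1}+O(\eta)$. Let $B^+=(B^\top B)^{-1}B^\top$, a left inverse of $B$. By Lemma~\ref{lem:A} and \eqref{eq:rows},
\[
\alpha\check V\hat\Xi^\top=VV^\top B^\top+O(\eta)=B^++O(\eta).
\]
We substitute this into \eqref{eq:Ghat}, one mode at a time. We have $\alpha_1\alpha_2\alpha_3=\sqrt n$, $\|\Y\|\le\sqrt n$ and $\|B^+\|\lesssim1$, and in general $\|\X\cdot(P^{(a)})_a\|\le\|\X\|\prod_a\|P^{(a)}\|$. Together with \eqref{eq:scaled}, this yields
\[
\tilde\G=n^{-1/2}\Y\cdot(B^{(a)+})_a+O(\bar\eta)=\G+n^{-1/2}\Z\cdot(B^{(a)+})_a+O(\bar\eta).
\]
The middle term is $n^{-1}\Z\cdot(A^{(a)\top})_a$ multiplied in each mode by the bounded matrix $(B^\top B)^{-1}$. By Lemma~\ref{lem:noise} it is $O(\delta)$, and $\delta\le\eta_1$. Thus $\tilde\G=\G+O(\bar\eta)$. It remains to apply \eqref{eq:clip} to each of the $K_1K_2$ fibers.
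\end{proof}

\section{Proof of Theorem \ref{thm:main}}

On the event of Lemma~\ref{lem:noise}, which has probability at least $1-8N_R^{-2}=1-o(N_R^{-1})$, Lemmas~\ref{lem:perron}, \ref{lem:A} and \ref{lem:G} show that the procedure is well defined and that \eqref{eq:sharp} holds. We sum the first bound of \eqref{eq:sharp} over the rows, using $\|A^{(a)}\|_1=N_a$ for $a\in\{1,2\}$ and $\|A^{(3)}\|_1=K_3$. The estimates $\eta_1,\eta_2\lesssim\sqrt{L/M}$ and $\eta_3\lesssim\sqrt\delta$ from \eqref{eq:small} then give \eqref{eq:main12}, \eqref{eq:main3} and \eqref{eq:mainG}. \qed

\end{document}
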